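\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Sharp Thresholds for Proximal Diagonal Newton Methods\\ in Nonconvex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines when proximal methods can globally minimize the sum of a smooth function and an arbitrary closed function, assuming that the sum grows quadratically around its minimizer.
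The answer depends on the metrics in which the proximal mapping is available.
For a quadratic smooth term, let $\delta$ be the spectral distance from the Hessian to these metrics, measured relative to the growth.
If $\delta<1$, a corrected proximal iteration converges to the global minimizer from every initial point with factor $\delta$, and no deterministic algorithm has a better dimension-free factor.
For scalar and diagonal metrics and every positive definite Hessian, the number of proximal evaluations required is exponential in the number of eigenvalues that the best metric leaves beyond this threshold.
In particular, for nearly diagonal and badly scaled Hessians, the proximal diagonal Newton method needs $\mathcal{O}(\log(1/\varepsilon))$ steps, whereas every algorithm based on the unscaled proximal mapping needs exponentially many.
This answers a question of Yagishita and Nakayama.
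For nonquadratic smooth terms, a damped iteration attains the same threshold, and access to full Hessians does not improve it.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the global solution of composite problems of the form
\begin{align}\label{problem}
\underset{x\in\mathbb{R}^n}{\mbox{minimize}} \quad F(x)\coloneqq f(x)+g(x),
\end{align}
where $f:\mathbb{R}^n\to\mathbb{R}$ is of class $C^2$ and $g:\mathbb{R}^n\to(-\infty,\infty]$ is proper and closed.
No convexity is required of $g$, which may be a sparsity penalty or the indicator function of any closed set.
Proximal gradient methods (PGMs) access $g$ through its proximal mapping in a multiple of the Euclidean metric.
For many nonconvex functions, this mapping is just as cheap in a diagonal metric.
The proximal diagonal Newton method (PDNM) of Yagishita and Nakayama \cite{YN} exploits this by taking its metric from the diagonal of $\nabla^2f$.

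Suppose for the moment that $f$ is quadratic with Hessian $Q\succ O$, and let $\sigma$ and $\tau$ be the best constants such that $\sigma\,\diag(Q)\preceq Q\preceq\tau\,\diag(Q)$.
For convex $g$, it is proved in \cite{YN} that the linear rate of the PDNM is governed by $\tau/\sigma$ in place of the condition number of $Q$.
For nonconvex $g$, the experiments in \cite{YN} show a different effect: the diagonal metric leads to better solutions.
Proving an advantage in the nonconvex case is left there as an open problem.
Convergence to stationary points cannot explain the effect, since both kinds of methods have that property.

In this paper, we show that for nonconvex $g$ the metric decides whether the global minimizer can be found efficiently at all, and we locate the threshold exactly.
Our assumption is the quadratic growth condition
\begin{align}\label{eq:growth-intro}
F(x)\ge F(x^*)+\frac{\mu}{2}\|x-x^*\|_Q^2\quad\mbox{for all }x\in\mathbb{R}^n.
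\end{align}
It holds with $\mu=1$ for every convex $g$, but it also allows any number of local minimizers.
With $\rho\coloneqq(\tau-\sigma)/(\tau+\sigma)$, the results are as follows.
\begin{enumerate}[(i)]
\item If $\mu>\rho$, a PDNM with a long step and a correction converges to $x^*$ from every initial point with factor $\rho/\mu$ (Theorem \ref{thm:corrected}).
\item Both the factor and the threshold are optimal among all algorithms that use diagonal metrics.
In the worst case, no deterministic algorithm has a smaller factor, and for $\mu<\rho$ even randomized algorithms need $e^{\Omega(n)}$ proximal evaluations (Theorem \ref{thm:rate} and Corollary \ref{cor:optimal}).
\item For each individual $Q$, the complexity with scalar or diagonal metrics is exponential in one integer.
This integer is the number of small eigenvalues that must be discarded to bring the best preconditioned condition number down to $(1+\mu)/(1-\mu)$ (Theorem \ref{thm:main}).
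An exponential advantage of the PDNM over all PGMs follows (Corollary \ref{cor:separation}).
\item For nonquadratic $f$, a damped PDNM converges to $x^*$ up to the corresponding threshold (Theorem \ref{thm:damped}).
This threshold is sharp even when $g$ is the indicator function of $\{0,1\}^n$ and full Hessians are available (Theorem \ref{thm:boolean}).
\end{enumerate}
The lower bounds count oracle calls, and they rest on no complexity-theoretic assumption.

After reviewing related works and fixing notation, we present the algorithms in Section \ref{sec:method}.
Section \ref{sec:complexity} contains the complexity bounds.
Section \ref{sec:prox} applies them to scaled proximal mappings with quasi-Newton metrics, and Section \ref{sec:conclusion} lists some remaining questions.

\subsection{Related works}
Diagonal metrics for convex composite problems were studied by Park et al.\ \cite{PDBS}.
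For convex $g$, Becker, Fadili, and Ochs \cite{BFO} reduced the proximal mapping in a diagonal $\pm$ low-rank metric to the diagonal case; see \cite{LY} for a recent development.
For general nonconvex $g$, variable metric methods have been analyzed with respect to stationarity and rates under the Kurdyka--\L{}ojasiewicz property \cite{FGP,LO,YN,DDK}.
These analyses do not compare the limit with the global minimizer.

Global guarantees are known in more structured settings.
The closest to ours are those for projected gradient methods over nonconvex sets under restricted conditioning \cite{Blumensath,JK}.
They rest on a majorization inequality, which we reuse in Remark \ref{rem:original}.
Corollary \ref{cor:optimal} shows that majorizing metrics cannot reach the optimal threshold in our setting.
Other guarantees use weak convexity of the penalty \cite{LW} or permit a larger support than that of the target solution \cite{LB,AS}.
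For the latter problem, Lin, Mirrokni, and Woodruff \cite{LMW} proved a barrier in terms of the condition number under a small-set expansion hypothesis.
We know of no earlier lower bound for global optimization that distinguishes between families of metrics.

Several of our tools have precedents.
The correction step has the form of Tseng's forward--backward--forward step \cite{Tseng}, and a long trial step followed by a short update is used for nonmonotone problems in \cite{DDJ}.
Resisting oracles go back to Nemirovsky and Yudin \cite{NY}.
Guille-Escuret et al.\ \cite{GIGM} showed that one-point conditions preclude acceleration in smooth minimization.
The enumeration over a low-dimensional subspace follows Vavasis \cite{Vavasis}, and hiding a random set from an oracle is familiar from submodular optimization \cite{SF}.

\subsection{Notation and Preliminaries}
We write $\|x\|_A\coloneqq\sqrt{x^\top Ax}$ for $A\succeq O$, $\|x\|_2\coloneqq\|x\|_I$, and $(s)_+\coloneqq\max\{s,0\}$.
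For matrices, $\langle A,B\rangle\coloneqq\tr(A^\top B)$, $\|A\|_F$ is the Frobenius norm, $\|A\|_{2,2}$ is the operator norm, and $\diag(A)$ is the diagonal part.
The vector of ones is $\mathbf{1}$.
A metric is a positive definite matrix $H$, and
\begin{align*}
\prox_g^H(v)\coloneqq\argmin_x\Big\{g(x)+\frac12\|x-v\|_H^2\Big\}.
\end{align*}
The set of scalar metrics $hI$ with $h>0$ is denoted by $\cS$, and the set of diagonal metrics by $\cD$.

The error of the quadratic model of $f$ at $x$ is
\begin{align*}
e_H(y,x)\coloneqq\frac12\|y-x\|_H^2-\big(f(y)-f(x)-\nabla f(x)^\top(y-x)\big).
\end{align*}
It equals $\frac12(y-x)^\top(H-Q)(y-x)$ when $f$ is quadratic with Hessian $Q$.

\begin{lemma}\label{lem:model}
The set $\prox_g^H(x-H^{-1}\nabla f(x))$ is the set of minimizers of $F+e_H(\cdot,x)$.
Hence each of its elements $z$ satisfies
\begin{align*}
F(z)-F(y)\le e_H(y,x)-e_H(z,x)\quad\mbox{for all }y\in\mathbb{R}^n.
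\end{align*}
\end{lemma}

\begin{proof}
We have $F(y)+e_H(y,x)=g(y)+f(x)+\nabla f(x)^\top(y-x)+\frac12\|y-x\|_H^2$.
This differs from $g(y)+\frac12\|y-x+H^{-1}\nabla f(x)\|_H^2$ by a constant.
\end{proof}

For $M\succ O$, we say that $F$ has \emph{growth} $M$ if there is $x^*\in\dom g$ such that
\begin{align}\label{eq:growth}
F(x)\ge F(x^*)+\frac12\|x-x^*\|_M^2\quad\mbox{for all }x\in\mathbb{R}^n.
\end{align}
The change of variables $x\mapsto A^{1/2}x$ with $A\succ O$ replaces every Hessian, metric, and growth matrix $B$ by $A^{-1/2}BA^{-1/2}$, and it commutes with the proximal mapping.
We use it in proofs to normalize $M$ or $Q$.

When $D(x)\coloneqq\diag(\nabla^2f(x))\succ O$ for all $x$, we follow \cite{YN} and put
\begin{align*}
\sigma\coloneqq\inf_{x,\,v\ne0,\,0\le\lambda\le1}\frac{v^\top\nabla^2f(x+\lambda v)v}{v^\top D(x)v},\qquad
\tau\coloneqq\sup_{x,\,v\ne0,\,0\le\lambda\le1}\frac{v^\top\nabla^2f(x+\lambda v)v}{v^\top D(x)v}.
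\end{align*}
Whenever these quantities appear, we assume that $0<\sigma\le\tau<\infty$ and put $\rho\coloneqq(\tau-\sigma)/(\tau+\sigma)$.
For quadratic $f$ they are the constants introduced above, and we write $D=\diag(Q)$.

A simple sufficient condition for \eqref{eq:growth-intro} is that $x^*\in\prox_g^{cD}(x^*-(cD)^{-1}\nabla f(x^*))$ for some $0<c<\sigma$.
Indeed, Lemma \ref{lem:model} with $x=z=x^*$ then gives $\mu=1-c/\sigma$.
For example, let $g$ be the indicator function of the $k$-sparse vectors, and let $x^*$ minimize $f$ on a support $J$ of size $k$.
The condition becomes the signal-to-noise requirement $\max_{i\notin J}|\nabla_if(x^*)|/\sqrt{Q_{ii}}\le c\min_{i\in J}\sqrt{Q_{ii}}\,|x_i^*|$.

\section{Damped Proximal Diagonal Newton Method}\label{sec:method}
The line search of the PDNM enlarges the metric until the model lies above $f$ at the new point.
We instead choose a metric that makes the model error small in absolute value, and we move only part of the way to the proximal point:
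\begin{align}\label{eq:damped}
z^t\in\prox_g^{H_t}\big(x^t-H_t^{-1}\nabla f(x^t)\big),\qquad x^{t+1}=x^t+\alpha(z^t-x^t).
\end{align}
Algorithm \ref{alg:damped} is this iteration with the diagonal Newton metric.
The points $z^t$ belong to $\dom g$, while the points $x^t$ need not.

\begin{algorithm}[H]
\caption{Damped PDNM for the problem \eqref{problem}}
\label{alg:damped}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\mathbb{R}^n$, $c>0$, and $0<\alpha\le1$.
\FOR{$t=0,1,\ldots$}
\STATE Set $H_t=c\,\diag(\nabla^2f(x^t))$.
\STATE Find $z^t\in\prox_g^{H_t}(x^t-H_t^{-1}\nabla f(x^t))$.
\STATE Set $x^{t+1}=x^t+\alpha(z^t-x^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our first result applies to arbitrary metrics.
It allows an additive error in the growth condition, which will be needed in Section \ref{sec:complexity}.

\begin{theorem}\label{thm:damped}
Let $x^*\in\dom g$, $M\succ O$, and $\Delta\ge0$ satisfy $F(x)\ge F(x^*)+\frac12\|x-x^*\|_M^2-\Delta$ for all $x$.
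Let $0\le\delta<1$ and $\alpha=1-\delta$, and suppose that
\begin{align}\label{eq:model-error}
|e_{H_t}(y,x^t)|\le\frac{\delta}{2}\|y-x^t\|_M^2\quad\mbox{for all }y\mbox{ and }t.
\end{align}
Then the iteration \eqref{eq:damped} is well-defined, and for all $t\ge0$,
\begin{align}
\|x^t-x^*\|_M^2&\le(1-\alpha^2)^t\|x^0-x^*\|_M^2+\frac{2\Delta}{\alpha},\label{eq:damped-distance}\\
F(z^t)-F(x^*)&\le\frac{2}{\alpha^2}(1-\alpha^2)^t\|x^0-x^*\|_M^2+\frac{6\Delta}{\alpha^3}.\label{eq:damped-value}
\end{align}
\end{theorem}

\begin{proof}
We may assume that $M=I$.
The function $F+e_{H_t}(\cdot,x^t)$ is proper and closed, and it is coercive because $\delta<1$.
Thus $z^t$ exists.
Put $u=x^*-x^t$ and $d=z^t-x^t$.
Lemma \ref{lem:model} and \eqref{eq:model-error} give
\begin{align}\label{eq:sandwich}
\frac12\|u-d\|_2^2-\Delta\le F(z^t)-F(x^*)\le\frac{\delta}{2}\big(\|u\|_2^2+\|d\|_2^2\big),
\end{align}
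and hence
\begin{align}\label{eq:angle}
\alpha\big(\|u\|_2^2+\|d\|_2^2\big)\le2u^\top d+2\Delta.
\end{align}
It follows that
\begin{align*}
\|x^{t+1}-x^*\|_2^2=\|u\|_2^2-2\alpha u^\top d+\alpha^2\|d\|_2^2\le(1-\alpha^2)\|u\|_2^2+2\alpha\Delta,
\end{align*}
and induction yields \eqref{eq:damped-distance}.
Substituting $2u^\top d\le\frac2\alpha\|u\|_2^2+\frac\alpha2\|d\|_2^2$ into \eqref{eq:angle}, we obtain
\begin{align*}
\frac12\big(\|u\|_2^2+\|d\|_2^2\big)\le\frac{2}{\alpha^2}\|u\|_2^2+\frac{2\Delta}{\alpha}.
\end{align*}
Together with \eqref{eq:sandwich} and \eqref{eq:damped-distance}, this proves \eqref{eq:damped-value}.
\end{proof}

For the diagonal Newton metric, the condition \eqref{eq:model-error} can be read off from $\sigma$ and $\tau$.

\begin{corollary}\label{cor:damped}
Suppose that $F$ has growth $M$.
In each of the following cases, Algorithm \ref{alg:damped} with $\alpha=1-\delta$ converges linearly to the global minimizer from every initial point.
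\begin{enumerate}[(a)]
\item $f$ is quadratic, $M=\mu Q$ with $\mu>\rho$, $c=\frac{2\sigma\tau}{\sigma+\tau}$, and $\delta=\rho/\mu$.
\item $M\succeq\mu D(x)$ for all $x$ with $\mu>\frac{\tau-\sigma}{2}$, $c=\frac{\sigma+\tau}{2}$, and $\delta=\frac{\tau-\sigma}{2\mu}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), the eigenvalues of $cQ^{-1}D$ lie in $[c/\tau,c/\sigma]=[1-\rho,1+\rho]$.
In case (b), Taylor's theorem gives $|e_{H_t}(y,x^t)|\le\frac{\tau-\sigma}{4}\|y-x^t\|_{D(x^t)}^2$.
In both cases \eqref{eq:model-error} holds, and Theorem \ref{thm:damped} applies with $\Delta=0$.
\end{proof}

Under a stronger growth condition, no modification of the PDNM is needed.

\begin{remark}\label{rem:original}
Let $f$ be quadratic and let \eqref{eq:growth-intro} hold.
With parameters $\eta>1$ and $0<\beta\le1$, the PDNM of \cite{YN} takes $\alpha=1$ and $H_t=\eta^kD$, where $k\ge0$ is the first integer for which $e_{H_t}(z^t,x^t)\ge\frac{1-\beta}{2}\|z^t-x^t\|_{H_t}^2$.
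This test is passed once $\beta\eta^k\ge\tau$, so $\eta^k\le\eta\tau/\beta$.
Lemma \ref{lem:model} and \eqref{eq:growth-intro} give
\begin{align*}
F(x^{t+1})-F(x^*)\le e_{H_t}(x^*,x^t)\le\frac1\mu\Big(\frac{\eta\tau}{\beta\sigma}-1\Big)\big(F(x^t)-F(x^*)\big).
\end{align*}
Thus the original PDNM converges linearly to the global minimizer if $\mu>\frac{\eta\tau}{\beta\sigma}-1$.
\end{remark}

\subsection{PDNM with a Correction Step}
For quadratic $f$, a better rate is obtained by replacing the damping with a correction:
\begin{align}\label{eq:corrected}
\begin{split}
z^t&\in\prox_g^{H}\big(x^t-H^{-1}\nabla f(x^t)\big),\\
x^{t+1}&=z^t-M^{-1}\big(\nabla f(z^t)-\nabla f(x^t)+H(x^t-z^t)\big).
\end{split}
\end{align}
The vector in parentheses is the residual used in the stopping rule of \cite{YN}.
The correction does not involve $g$.
It is a diagonal scaling if $M$ is diagonal, and it requires a linear solve with $Q$ if $M=\mu Q$.

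\begin{theorem}\label{thm:corrected}
Let $f$ be quadratic with Hessian $Q$, let $F$ have growth $M$, and suppose that
\begin{align*}
\|M^{-1/2}(H-Q)M^{-1/2}\|_{2,2}\le\delta<1.
\end{align*}
Then the iteration \eqref{eq:corrected} is well-defined, and for all $t\ge0$,
\begin{align*}
\|x^t-x^*\|_M\le\sqrt{\frac{1+\delta}{1-\delta}}\;\delta^t\,\|x^0-x^*\|_M.
\end{align*}
In particular, if $M=\mu Q$ with $\mu>\rho$, this holds for $H=\frac{2\sigma\tau}{\sigma+\tau}D$ and $\delta=\rho/\mu$.
\end{theorem}

\begin{proof}
We may assume that $M=I$.
The point $z^t$ exists as in Theorem \ref{thm:damped}.
Put $A=H-Q$, $B=I+A$, $u=x^*-x^t$, and $d=z^t-x^t$.
Lemma \ref{lem:model} and \eqref{eq:growth} give $\|u-d\|_2^2\le u^\top Au-d^\top Ad$, that is,
\begin{align*}
d^\top Bd-2u^\top d\le u^\top(A-I)u.
\end{align*}
Since $x^{t+1}=z^t+Ad=x^t+Bd$ and $B^{-1}+A-I=A^2B^{-1}$, we have
\begin{align*}
\|x^{t+1}-x^*\|_{B^{-1}}^2=u^\top B^{-1}u-2u^\top d+d^\top Bd\le u^\top A^2B^{-1}u\le\delta^2\|x^t-x^*\|_{B^{-1}}^2.
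\end{align*}
The bound follows from $(1-\delta)I\preceq B\preceq(1+\delta)I$.
The last assertion follows as in Corollary \ref{cor:damped}(a).
\end{proof}

\section{Complexity of proximal methods}\label{sec:complexity}
Let $\cH$ be a set of metrics.
An \emph{$\cH$-method} is given the whole function $f$, a growth matrix $M$, a point $x^0$, and a number $R\ge\|x^0-x^*\|_M$.
It learns about $g$ only through calls.
In one call, it submits $H\in\cH$ and $v\in\mathbb{R}^n$, and it receives the set $\prox_g^H(v)$, the values of $g$ on this set, and $g(v)$.
All other computation is free, and the output $\hat x$ may be any point.

This model covers arbitrary step sizes, line searches, extrapolation, restarts, and exact minimizations involving $f$ alone.
For instance, SpaRSA \cite{WNF}, FISTA \cite{BT}, and the Douglas--Rachford method are $\cS$-methods, and the PDNM is a $\cD$-method.
The functions $g$ constructed below have compact domains, so all their proximal mappings are nonempty.

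\subsection{Optimal rate of convergence}
We first show that the factor in Theorem \ref{thm:corrected}, optimized over a convex set of metrics, cannot be improved.
To exclude algorithms that profit from a small dimension, we replicate the Hessian.

\begin{theorem}\label{thm:rate}
Let $Q_0$ and $M_0\succ O$ be symmetric $m\times m$ matrices, let $\cH_0$ be a nonempty convex set of $m\times m$ metrics, and put
\begin{align*}
\delta\coloneqq\inf_{H_0\in\cH_0}\|M_0^{-1/2}(H_0-Q_0)M_0^{-1/2}\|_{2,2}.
\end{align*}
Let $0<q<\min\{\delta,1\}$, $R>0$, and $T\ge1$, and let $N$ be sufficiently large in terms of $m$ and $T$.
Put $f(x)=\frac12x^\top(I_N\otimes Q_0)x$, $M=I_N\otimes M_0$, and $x^0=0$, and let $\cH$ consist of the block diagonal matrices with $N$ blocks from $\cH_0$.
Then, for every deterministic $\cH$-method making $T$ calls, there is a function $g$ with finite domain such that $F$ has growth $M$, $\|x^0-x^*\|_M=R$, and
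\begin{align*}
\|\hat x-x^*\|_M\ge q^TR.
\end{align*}
\end{theorem}

\begin{proof}
We may assume that $M_0=I$.
The convex set $\cH_0-Q_0$ does not meet the open operator-norm ball of radius $\delta$.
By separation, there is a symmetric matrix $Z$, with positive and negative parts $Z_+$ and $Z_-$, such that
\begin{align}\label{eq:certificate}
\tr Z_++\tr Z_-=1,\qquad\langle H_0-Q_0,Z\rangle\ge\delta\quad\mbox{for all }H_0\in\cH_0.
\end{align}
Define $U=\sqrt{1+q}\,Z_+^{1/2}+\sqrt{1-q}\,Z_-^{1/2}$ and $V=\sqrt{1-q}\,Z_+^{1/2}+\sqrt{1+q}\,Z_-^{1/2}$.
Then
\begin{align}\label{eq:UV}
UU^\top-VV^\top=2qZ,\qquad\|U\|_F^2+\|V\|_F^2=2,\qquad\langle U,V\rangle=\sqrt{1-q^2}.
\end{align}
After rescaling $x$ and $F$, we may assume that $R=\|U\|_F$.

We regard points of $\mathbb{R}^{mN}$ as $m\times N$ matrices whose columns are the blocks.
Let $E_0,\ldots,E_T$ be $N\times m$ matrices whose columns together form an orthonormal system; they will be chosen below.
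Define
\begin{align*}
w_t=\sqrt{1-q^2}\sum_{s<t}q^sUE_s^\top,\qquad p_t=w_t+q^tVE_t^\top\quad(t<T),\qquad x^*=w_T+q^TUE_T^\top.
\end{align*}
Then $(x^*-w_t)(x^*-w_t)^\top=q^{2t}UU^\top$ for $0\le t\le T$.
In particular $\|x^*\|_F=R$, and \eqref{eq:UV} gives
\begin{align*}
\|p_t-x^*\|_F^2=q^{2t}\big(\|U\|_F^2+\|V\|_F^2-2\sqrt{1-q^2}\,\langle U,V\rangle\big)=2q^{2t+2}.
\end{align*}
Let $F(x)=\frac12\|x-x^*\|_F^2$ on $\{0,p_0,\ldots,p_{T-1},x^*\}$ and $F=\infty$ elsewhere, and put $g=F-f$.
Then $F$ has growth $I$.
The values $F(0)=R^2/2$ and $F(p_t)=q^{2t+2}$ do not depend on the choice of the matrices $E_s$.

We choose $E_j$ after seeing call $j\in\{0,\ldots,T-1\}$, with columns in a subspace $L_j\subset L_{j-1}$, where $L_{-1}=\mathbb{R}^N$.
Let this call be $(H,v)$, where $H$ has blocks $H^{(1)},\ldots,H^{(N)}$.
For $1\le a,b\le m$, let $G_{ab}$ be the $N\times N$ diagonal matrix with entries $H^{(i)}_{ab}$.
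We impose two requirements on $L_j$:
\begin{itemize}
\item it is orthogonal to the columns of $E_0,\ldots,E_{j-1}$ and to the rows of $v$ and of $H(w_j-v)$;
\item on $L_j$, the bilinear form of each $G_{ab}$ is a multiple $(H_0)_{ab}$ of the inner product.
\end{itemize}
By Lemma \ref{lem:section}, applied at most $m^2$ times per call, both can be met with $\dim L_{T-1}\ge3m$ if $N$ is large enough.
For a unit vector $\xi\in L_j$, we have $H_0=\sum_i\xi_i^2H^{(i)}\in\cH_0$.

If the rows of $d$ lie in $L_j$, the two requirements show that the objective $\Phi=g+\frac12\|\cdot-v\|_H^2$ of call $j$ satisfies
\begin{align*}
\Phi(w_j+d)=F(w_j+d)+\frac12\langle H_0-Q_0,dd^\top\rangle+\frac12\|w_j-v\|_H^2-f(w_j).
\end{align*}
This applies to $d=x^*-w_j$ and to $d=p_t-w_j$ for $t\ge j$, whatever the later choices are.
The corresponding matrices $dd^\top$ differ by $q^{2t}(UU^\top-VV^\top)=2q^{2t+1}Z$.
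Hence
\begin{align*}
\Phi(x^*)-\Phi(p_t)=q^{2t+1}\big(\langle H_0-Q_0,Z\rangle-q\big)\qquad(j\le t<T).
\end{align*}
By \eqref{eq:certificate}, the right-hand side is positive and strictly decreasing in $t$.
Thus every minimizer of $\Phi$ lies in $\{0,p_0,\ldots,p_j\}$.
Moreover, $v$ is none of $p_j,\ldots,p_{T-1},x^*$, because $vE_t=0$ for $t\ge j$.
The answer to call $j$ is therefore determined by $E_0,\ldots,E_j$, and the construction is consistent.

Finally, choose the columns of $E_T$ in $L_{T-1}$, orthogonal to the columns of $E_{T-1}$ and to the rows of $\hat x$.
Then $\|\hat x-x^*\|_F\ge\|(\hat x-x^*)E_T\|_F=q^TR$.
\end{proof}

By Theorems \ref{thm:corrected} and \ref{thm:rate}, the best dimension-free convergence factor is exactly $\min\{\delta,1\}$.
Neither momentum nor a varying metric improves it.

\subsection{Complexity for a given Hessian}
We now fix an arbitrary quadratic $f$ with Hessian $Q\succ O$, without replication, and take $M=\mu Q$ with $0<\mu<1$.
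Let $T_\cH(\varepsilon)$ be the least number of calls with which some randomized $\cH$-method achieves $\|\hat x-x^*\|_M\le\varepsilon R$ with probability at least $1/2$, for every $g$ such that $F$ has growth $M$ and $\|x^0-x^*\|_M\le R$.
For $K\ge1$, define
\begin{align*}
r_\cH(K)\coloneqq\min_{H\in\cH}\#\big\{i\mid\lambda_i(Q^{-1}H)>K\lambda_{\min}(Q^{-1}H)\big\},
\end{align*}
where the eigenvalues $\lambda_i$ are counted with multiplicity.
This is the least number of small eigenvalues of a preconditioned Hessian $H^{-1}Q$ that must be discarded to leave a condition number of at most $K$.
In particular, $r_\cS(K)$ is the number of eigenvalues of $Q$ below $\lambda_{\max}(Q)/K$.

\begin{theorem}\label{thm:main}
Let $\cH\in\{\cS,\cD\}$ and $1\le K<\frac{1+\mu}{1-\mu}<K'$.
There are $c,C>0$ such that
\begin{align*}
c\,e^{c\,r_\cH(K')}-1\le T_\cH(\varepsilon)\le C^{\,r_\cH(K)+1}\log\frac1\varepsilon\qquad\mbox{for all }0<\varepsilon\le\frac12,
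\end{align*}
and a deterministic method achieves the upper bound.
For $\cH=\cD$, the constants depend only on $\mu$, $K$, $K'$, and an upper bound on $\tau/\sigma$.
For $\cH=\cS$, the constant $c$ depends only on $\mu$ and $K'$, and $C$ only on $\mu$, $K$, and the condition number of $Q$.
\end{theorem}

\begin{proof}
We change variables so that $Q=I$, keep the symbol $\cH$ for the transformed cone, and measure the radius $R$ in the $\ell_2$ norm.

\emph{Upper bound.}
Let $r=r_\cH(K)$, and fix $\zeta>0$ with $K_1\coloneqq(1+\zeta)K<\frac{1+\mu}{1-\mu}$.
Take a metric attaining $r_\cH(K)$, scaled to have smallest eigenvalue $1$.
If $\cH=\cS$, its largest eigenvalue $L$ is the condition number of the original Hessian.
If $\cH=\cD$, replace it by the metric given by Lemma \ref{lem:truncation}, and put $L=(1+1/\zeta)\tau/\sigma$.
In both cases the eigenvalues now lie in $[1,L]$, and at most $r$ of them exceed $K_1$.
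Put $\gamma=\frac{K_1-1}{K_1+1}<\mu$ and multiply the metric by $1-\gamma$.
Since $(1-\gamma)K_1=1+\gamma$, we obtain $H\in\cH$ and a matrix $P$ such that
\begin{align*}
\|H-I-P\|_{2,2}\le\gamma,\qquad O\preceq P\preceq LI,\qquad\mathop{\rm rank}P\le r.
\end{align*}
Put $\alpha=1-\gamma/\mu$ and $\omega=\sqrt{\mu\alpha^3/(56L)}$, and choose $t_0$ with $(1-\alpha^2)^{t_0}\le\alpha^2/32$.

Suppose that we know a point $w$ with $\|w-x^*\|_2\le R$.
The ball of radius $R$ about $w$ in $w+\mathop{\rm range}P$ has an $\omega R$-net with at most $(3/\omega)^r$ points.
For each point $v$ of this net, put $F_v=F+\frac12\|\cdot-v\|_P^2$ and $\Delta_v=\frac12\|x^*-v\|_P^2$.
Then
\begin{align*}
F_v(x)\ge F_v(x^*)+\frac\mu2\|x-x^*\|_2^2-\Delta_v,
\end{align*}
and the smooth part of $F_v$ has Hessian $I+P$.
Thus Theorem \ref{thm:damped} applies to $F_v$ with the metric $H$ and $\delta=\gamma/\mu$.
We run \eqref{eq:damped} on $F_v$ from $w$ and denote the point $z^{t_0}$ by $z_v$.

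For at least one $v$ we have $\Delta_v\le L\omega^2R^2/2$.
For this $v$, \eqref{eq:damped-value} gives
\begin{align*}
F(z_v)-F(x^*)\le F_v(z_v)-F_v(x^*)+\Delta_v\le\frac{2\mu}{\alpha^2}(1-\alpha^2)^{t_0}R^2+\frac{7\Delta_v}{\alpha^3}\le\frac{\mu R^2}{8}.
\end{align*}
By the growth condition, the point $z_v$ with the least value of $F$ lies within $R/2$ of $x^*$.
Each halving of the radius thus takes at most $(t_0+1)(3/\omega)^r$ calls, and $\lceil\log_2(1/\varepsilon)\rceil$ halvings suffice.

\emph{Lower bound.}
Let $r=r_\cH(K')$.
We may assume that $r\ge1$.
Since $K'-1>\frac{2\mu}{1-\mu}$, we can choose $\nu\in(\mu,1)$ and $\zeta\in(0,\frac12]$, depending only on $\mu$ and $K'$, such that
\begin{align}\label{eq:parameters}
a\coloneqq\frac{2\nu}{1-\nu}(1+\zeta)^2\le\frac{K'}{1+\zeta}-1-2\zeta.
\end{align}
By translation and scaling, we may assume that $x^0=0$ and $R^2=(1+\zeta)r$.

\emph{Step 1: the distribution of the minimizer.}
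We claim that there are $L\ge1$ and a matrix $X$ in $\mathcal{X}=\{X\mid O\preceq X\preceq I,\ \tr X=r\}$ with the following property.
For every $G\in\cH$ with $G\succeq I$, some matrix $G'$ satisfies
\begin{align}\label{eq:prior}
O\preceq G'\preceq LI,\qquad G'\preceq(1+\zeta)G,\qquad\langle X,G'\rangle\ge K'r.
\end{align}
If $\cH=\cS$, all metrics are proportional.
We let $X$ project onto the eigenvectors of their $r$ largest eigenvalues, and take $G'=K'X$ and $L=K'$.

If $\cH=\cD$, let $L=(1+1/\zeta)\tau/\sigma$ and $\mathcal{C}=\{G'\in\cH\mid I\preceq G'\preceq LI\}$.
By Lemma \ref{lem:truncation}, for every $G$ as above there is $G'\in\mathcal{C}$ with $G'\preceq(1+\zeta)G$.
Every $G'\in\mathcal{C}$ has at least $r$ eigenvalues greater than $K'$, so $\max_{X\in\mathcal{X}}\langle X,G'\rangle\ge K'r$.
Both $\mathcal{C}$ and $\mathcal{X}$ are compact and convex.
The minimax theorem therefore provides one $X$ that serves all $G'\in\mathcal{C}$, which proves the claim.

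Let $y$ be a centered Gaussian vector with covariance $X$.
Markov's inequality gives $\mathbb{P}(\|y\|_2\le R)\ge\zeta/(1+\zeta)$.

\emph{Step 2: the instances.}
Choose $s>0$ with $\mu(s+2R)^2<\nu s^2$, and let $\mathcal{B}$ be the closed ball of radius $R+s$ about the origin.
Define
\begin{align*}
\bar F(x)=\frac\mu2(\|x\|_2+R)^2\quad(x\in\mathcal{B}),\qquad\bar F(x)=\infty\quad(x\notin\mathcal{B}).
\end{align*}
For $\|y\|_2\le R$, let $F_y$ agree with $\bar F$ except that $F_y(y)=0$.
Then $F_y$ is closed and $F_y(x)\ge\frac\mu2\|x-y\|_2^2$.
Hence $g_y=F_y-f$ is an admissible instance with $x^*=y$.
We compare it with $\bar g=\bar F-f$.

Fix a call $(H,v)$ and put $p=\frac12\|\cdot-v\|_H^2-f$, which is a quadratic function with Hessian $H-I$.
The answers for $g_y$ and $\bar g$ coincide unless $y=v$, which has probability zero, or
\begin{align}\label{eq:hit}
p(y)\le\min_{x\in\mathcal{B}}\{\bar F(x)+p(x)\}.
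\end{align}

\emph{Step 3: one call rarely detects $y$.}
We bound the probability that $\|y\|_2\le R$ and \eqref{eq:hit} holds.
Suppose first that $u^\top Hu<1-\nu$ for some unit vector $u$.
The points $y\pm su$ lie in $\mathcal{B}$, and the average of $\bar F+p$ over them is at most
\begin{align*}
p(y)+\frac\mu2(s+2R)^2-\frac\nu2s^2<p(y).
\end{align*}
Thus \eqref{eq:hit} is impossible in this case.

Otherwise, $G=H/(1-\nu)$ belongs to $\cH$ and $G\succeq I$.
Consider the function
\begin{align*}
\varphi(x)=p(x)+\frac\nu2\|x\|_2^2+\mu R\|x\|_2+\frac\mu2R^2.
\end{align*}
It dominates $\bar F+p$ on $\mathcal{B}$, and its quadratic part has Hessian $(1-\nu)(G-I)\succeq O$.
Let $\bar x$ minimize $\varphi$ on $\mathcal{B}$, and let $\xi$ be the subgradient of $\|\cdot\|_2$ at $\bar x$ that appears in the optimality condition.
Neither depends on $y$, and we have $\|\xi\|_2\le1$ and $\xi^\top\bar x=\|\bar x\|_2$.
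The optimality condition gives
\begin{align*}
\varphi(y)-\varphi(\bar x)\ge\frac{1-\nu}{2}\|y-\bar x\|_{G-I}^2+\mu R\big(\|y\|_2-\xi^\top y\big).
\end{align*}
If \eqref{eq:hit} holds, then $\varphi(\bar x)\ge p(y)$, and therefore
\begin{align*}
(1-\nu)\|y-\bar x\|_{G-I}^2\le\nu\|y\|_2^2+\mu R^2+2\mu R\,\xi^\top y.
\end{align*}
Since $\|y\|_2\le R$, either $\xi^\top y>\zeta R$ or $\|y-\bar x\|_{G-I}^2\le ar$.
The first event has probability at most $e^{-\zeta^2r/2}$, because $\xi^\top y$ is Gaussian with variance at most $1$.

For the second event, take $G'$ from \eqref{eq:prior}, and put $B=G'/(1+\zeta)-I$ and $\theta=\zeta/L^2$.
Then $B\preceq G-I$, $\|B\|_{2,2}\le L$, $\theta L\le\frac12$, and $\|X^{1/2}BX^{1/2}\|_F^2\le L^2r$.
We use the monotonicity of the determinant, the inequality $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, and \eqref{eq:parameters} to obtain
\begin{align*}
\log\det\big(I+\theta X^{1/2}(G-I)X^{1/2}\big)\ge\theta\langle X,B\rangle-\theta^2L^2r\ge\theta(a+\zeta)r.
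\end{align*}
By Lemma \ref{lem:gaussian}, the second event has probability at most $e^{-\theta\zeta r/2}=e^{-\zeta^2r/(2L^2)}$.

\emph{Step 4: conclusion.}
Take a method that meets the requirement for $\varepsilon=1/2$ with $T$ calls.
Fix its random choices and run it on $\bar g$.
Its calls and its output $\hat x$ are then independent of $y$.
The run on $g_y$ is identical unless one of these calls has a different answer.
Since $R^2/4\le r/2$ and $\det(I+X)\ge2^r$, Lemma \ref{lem:gaussian} with $B=I$ and $\theta=1$ gives
\begin{align*}
\mathbb{P}(\|\hat x-y\|_2\le R/2)\le e^{r/4}2^{-r/2}\le e^{-r/16}.
\end{align*}
Put $c_0=\min\{\zeta^2/(2L^2),1/16\}$.
Averaging over the random choices of the method, we find
\begin{align*}
\frac{\zeta}{2(1+\zeta)}\le\mathbb{P}\big(\|y\|_2\le R\mbox{ and the method succeeds on }g_y\big)\le(2T+1)e^{-c_0r}.
\end{align*}
This proves the lower bound with $c=\min\{c_0,\zeta/6\}$.
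\end{proof}

We can now state the advantage of the diagonal metric.
It occurs for the Hessians that \cite{YN} identifies as favorable in the convex case, namely those that are close to diagonal and far from scalar.

\begin{corollary}\label{cor:separation}
Let $\rho<\mu<1$ and $K'>\frac{1+\mu}{1-\mu}$.
Suppose that $k$ diagonal entries of $Q$ are smaller than $\max_jQ_{jj}/(\tau K')$.
Then the damped PDNM and the corrected PDNM reach accuracy $\varepsilon R$ in $\mathcal{O}(\log(1/\varepsilon))$ steps, with a constant depending only on $\rho/\mu$, whereas
\begin{align*}
T_\cS(1/2)\ge ce^{ck}-1
\end{align*}
with $c>0$ depending only on $\mu$ and $K'$.
\end{corollary}

\begin{proof}
The first assertion follows from Corollary \ref{cor:damped} and Theorem \ref{thm:corrected}.
Since $Q\preceq\tau D$ and $\lambda_{\max}(Q)\ge\max_jQ_{jj}$, at least $k$ eigenvalues of $Q$ lie below $\lambda_{\max}(Q)/K'$.
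Thus $r_\cS(K')\ge k$, and Theorem \ref{thm:main} applies.
\end{proof}

For example, let $\mu=1/2$ and $\tau/\sigma\le2$, and suppose that half of the diagonal entries are smaller than one eighth of the largest.
The corrected PDNM has relative error at most $\sqrt5\,(2/3)^t$ after $t$ steps, while every $\cS$-method needs $e^{\Omega(n)}$ calls in the worst case.
By Remark \ref{rem:original}, the unmodified PDNM has the same exponential advantage when $\eta\tau/(\beta\sigma)<1+\mu$.

The next corollary shows that, given only $\tau/\sigma$, no use of diagonal metrics improves on \eqref{eq:corrected}.

\begin{corollary}\label{cor:optimal}
Let $0<\rho<1$, $Q_0=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$, $Q=I_N\otimes Q_0$, and $M=\mu Q$, so that $\sigma=1-\rho$ and $\tau=1+\rho$.
\begin{enumerate}[(a)]
\item No deterministic $\cD$-method has a dimension-free convergence factor below $\min\{\rho/\mu,1\}$.
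\item If it uses only metrics $H\succeq Q$, it has no such factor below $\min\{(\tau/\sigma-1)/\mu,1\}$.
\item If $\mu<\rho$, then $T_\cD(1/2)\ge ce^{cN}-1$ with $c>0$ depending only on $\mu$ and $\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $H_0$ be a diagonal $2\times2$ metric and put $h=\frac12\tr H_0$.
The quotient $x^\top H_0x/x^\top Q_0x$ equals $h/\sigma$ at $x=(1,-1)^\top$ and $h/\tau$ at $x=(1,1)^\top$.
At least one of these values differs from $1$ by $\rho$ or more.
If $H_0\succeq Q_0$, then $h/\sigma\ge\tau/\sigma$.
Theorem \ref{thm:rate} now gives (a) and (b).
The same two values show that the eigenvalues of $Q_0^{-1}H_0$ have ratio at least $\tau/\sigma$.
Hence $r_\cD(K')\ge N$ for $K'<\tau/\sigma$, and (c) follows from Theorem \ref{thm:main}.
\end{proof}

The hard functions in Corollary \ref{cor:separation} are not separable.
This is unavoidable, since for separable $g$ one diagonal call can be assembled from $n$ scalar calls.
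The usual PGMs do not perform this simulation, and they already fail for the capped $\ell_1$ norm.
Consider
\begin{align*}
F(x)=\tfrac12(x_1-2)^2+8(x_2-\tfrac14)^2+\min\{5|x_1|,1\}+\min\{5|x_2|,1\},
\end{align*}
for which $F(0)=5/2$.
If a step from the origin with metric $hI$ changes $x_1$, then $h\le2$ and $x_2=4/h\ge2$.
If it changes only $x_2$, then $h\le8$ and $x_2\ge1/2$.
In both cases the new value is at least $3$, so a method that never accepts a value above $F(x^0)$ stays at the origin.
One step with metric $\diag(\nabla^2f)$ reaches the global minimum $3/2$.

\subsection{Nonquadratic function with Boolean constraints}
For nonquadratic $f$, the threshold $\delta=1$ of Theorem \ref{thm:damped} is sharp even for an explicit separable $g$.
In this subsection the roles are reversed: the algorithm knows $g$, and a call at $x$ returns $f(x)$, $\nabla f(x)$, and $\nabla^2f(x)$.
Other computation is still free, so exact proximal Newton steps with the full Hessian are allowed.

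\begin{theorem}\label{thm:boolean}
Let $h>\delta>1$, and let $g$ be the indicator function of $\{0,1\}^n$.
There is $c>0$, depending only on $\delta$, such that the following holds for all large $n$.
For every randomized algorithm making $T$ calls, there is a function $f$ of class $C^2$ such that $\|\nabla^2f(x)-hI\|_{2,2}\le\delta$ for all $x$, $F$ has growth $I$, and
\begin{align*}
\mathbb{P}\big(\|\hat x-x^*\|_2\le\tfrac12\|x^*\|_2\big)\le(T+1)e^{-cn}.
\end{align*}
\end{theorem}

\begin{proof}
Choose $\zeta\in(0,\frac13]$ so small that $b\coloneqq2/(1-2\zeta)^2$ satisfies $b\big((1+\zeta)^2-\frac12\big)\le\delta$.
Put $m=\lceil4/\zeta^2\rceil$ and $k=\lfloor n/m\rfloor$.
Take $k$ disjoint groups of $m$ coordinates, and choose one coordinate from each group, uniformly and independently.
Let $y\in\{0,1\}^n$ be the indicator vector of the chosen coordinates, and put $u=y/\sqrt k$.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(s)=\min\{(s)_+,1\}$.
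Then $\psi$ is convex, it vanishes on $(-\infty,0]$, and it satisfies $0\le\psi'(s)\le(s)_+$ and $\psi(s)\ge\frac12(s-1)_+^2$.
Put
\begin{gather*}
w(x)=u^\top x-\zeta\sqrt{k+\|x\|_2^2},\qquad\phi(x)=\psi(w(x)),\\
f(x)=\frac12\Big(h+\frac b2\Big)\big(\|x\|_2^2-\mathbf{1}^\top x\big)+\frac12\mathbf{1}^\top x-b\,\phi(x).
\end{gather*}
We have $\|\nabla w\|_2\le1+\zeta$, $-\zeta(k+\|x\|_2^2)^{-1/2}I\preceq\nabla^2w\preceq O$, and $0\le\psi'(w(x))\le\|x\|_2$.
Hence
\begin{align*}
-\zeta I\preceq\nabla^2\phi=\psi''(w)\nabla w\nabla w^\top+\psi'(w)\nabla^2w\preceq(1+\zeta)^2I.
\end{align*}
As $\nabla^2f-hI=b(\frac12I-\nabla^2\phi)$, the bound on the Hessian follows.

Next, let $x\in\{0,1\}^n$ have $i$ ones inside the support of $y$ and $j$ ones outside it.
The function $s\mapsto\psi(s/\sqrt k-\zeta\sqrt{k+s})$ is convex on $[0,k]$.
It equals $0$ at $s=0$ and $\phi(y)$ at $s=k$, and its value at $s=i$ is at least $\phi(x)$.
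Thus $\phi(x)\le\frac ik\phi(y)$.
For large $k$, we also have $\phi(y)=\psi((1-\sqrt2\zeta)\sqrt k)\ge\frac12(1-2\zeta)^2k=k/b$.
Consequently,
\begin{align*}
F(x)-F(y)\ge\frac{i+j-k}{2}+b\Big(1-\frac ik\Big)\phi(y)\ge\frac{j+k-i}{2}=\frac12\|x-y\|_2^2.
\end{align*}
Therefore $F$ has growth $I$ with $x^*=y$.

For fixed $x\ne0$, the variable $u^\top x$ has mean at most $\|x\|_2/\sqrt m\le\zeta\|x\|_2/2$.
It is a sum of independent terms whose squared ranges add up to at most $4\|x\|_2^2/k$.
Hoeffding's inequality gives
\begin{align}\label{eq:hoeffding}
\mathbb{P}\big(u^\top x\ge\zeta\|x\|_2\big)\le e^{-\zeta^2k/8}.
\end{align}
Outside this event, and always if $x=0$, the function $\phi$ vanishes near $x$.
Fix the random choices of the algorithm and run it with $\phi$ replaced by zero.
Its calls and its output are independent of $y$.
The true run is identical unless the event in \eqref{eq:hoeffding} occurs at one of these calls.
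Finally, $\|\hat x-y\|_2\le\sqrt k/2$ implies that $u^\top\hat x\ge\sqrt k/2\ge\|\hat x\|_2/3$, which is again an event of the form \eqref{eq:hoeffding}.
The success probability, averaged over $y$, is thus at most $(T+1)e^{-\zeta^2k/8}$, and some $y$ satisfies this bound.
\end{proof}

If the same bound on the Hessian holds with $\delta<1$, then \eqref{eq:model-error} holds with $H_t=hI$ and $M=I$.
The iteration \eqref{eq:damped} then converges linearly to $x^*$ by Theorem \ref{thm:damped}.

\section{Calculation of scaled proximal mappings with low-rank terms}\label{sec:prox}
For convex $g$, the proximal mapping in a diagonal $\pm$ low-rank metric reduces to a low-dimensional equation involving a diagonal proximal mapping \cite{BFO}.
It is noted in \cite{YN} that no counterpart is known for nonconvex $g$, even for rank one.
Evaluating $\prox_g^Q(v)$ is the problem \eqref{problem} with $f=\frac12\|\cdot-v\|_Q^2$, so Theorem \ref{thm:main} applies.
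It shows that an efficient black-box reduction exists for one sign and not for the other.

\begin{proposition}
Let $M=\mu Q$ with $0<\mu<1$.
\begin{enumerate}[(a)]
\item Let $Q=H-WW^\top$, where $H\in\cD$, $W\in\mathbb{R}^{n\times r}$, and $H\preceq\kappa Q$.
Then $T_\cD(\varepsilon)\le C^{r+1}\log(1/\varepsilon)$ for $0<\varepsilon\le1/2$, where $C$ depends only on $\mu$ and $\kappa$.
\item Let $Q=I+\frac bn\mathbf{1}\mathbf{1}^\top$, where $b>\frac{2\mu}{1-\mu}$.
Then $T_\cD(1/2)\ge ce^{cn}-1$, where $c>0$ depends only on $\mu$ and $b$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), both $Q$ and $\diag(Q)$ lie between $H/\kappa$ and $H$, so $\tau/\sigma\le\kappa^2$.
All eigenvalues of $Q^{-1}H$ are at least $1$, and at most $r$ of them exceed $1$.
Thus $r_\cD(1)\le r$, and the upper bound of Theorem \ref{thm:main} applies.

In (b), we have $\tau/\sigma\le1+b$.
Choose $K'$ with $\frac{1+\mu}{1-\mu}<K'<1+b$.
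Let $H\in\cD$ be scaled so that $\lambda_{\min}(Q^{-1}H)=1$, and put $J=\{i\mid H_{ii}\le K'\}$.
Testing $Q\preceq H$ on the indicator vector of $J$ gives $|J|+b|J|^2/n\le K'|J|$, so $|J|\le(K'-1)n/b$.
Every nonzero $x$ that vanishes on $J$ and is orthogonal to $\mathbf{1}$ satisfies $x^\top Hx>K'x^\top Qx$.
Hence $r_\cD(K')\ge(1-\frac{K'-1}{b})n-1$, and the lower bound of Theorem \ref{thm:main} applies.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
For convex $g$, a better metric reduces the number of iterations by a factor that depends on the conditioning.
We have shown that for nonconvex $g$ it can reduce this number from exponential in the dimension to independent of the dimension.
Under quadratic growth, the transition occurs where the distance from the Hessian to the available metrics equals the growth, up to a few exceptional eigenvalues of one sign.
The corrected PDNM attains the optimal threshold and the optimal rate for a given ratio $\tau/\sigma$.

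The lower bounds are worst-case statements in oracle models, and we do not claim that the growth condition holds for the data used in \cite{YN}.
It remains open whether $\mu=\rho$ is also a computational threshold when a quadratic $f$ and a separable $g$ are both given explicitly.
The exact rate for randomized methods and the exact rate for nonquadratic $f$ are open as well.

\appendix

\section{Lemmas}
This appendix collects three elementary facts used in Section \ref{sec:complexity}.
The first is the classical fact that an ellipsoid has a spherical section of half its dimension.

\begin{lemma}\label{lem:section}
A symmetric bilinear form on a Euclidean space of dimension at least $2k$ is a multiple of the inner product on some subspace of dimension $k$.
\end{lemma}

\begin{proof}
Take orthonormal eigenvectors $v_1,\ldots,v_{2k}$ with eigenvalues $\lambda_1\le\cdots\le\lambda_{2k}$.
For each $i\le k$, we have $\lambda_i\le\lambda_k\le\lambda_{k+i}$.
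Hence the span of $v_i$ and $v_{k+i}$ contains a unit vector at which the quadratic form equals $\lambda_k$.
These $k$ vectors are orthogonal with respect to both the form and the inner product.
\end{proof}

The second shows that very large diagonal entries are never needed.

\begin{lemma}\label{lem:truncation}
Let $O\prec\sigma D\preceq Q\preceq\tau D$ with $D\in\cD$, and let $\zeta>0$.
For every $H\in\cD$ with $H\succeq Q$, there is $H'\in\cD$ such that
\begin{align*}
Q\preceq H'\preceq(1+\zeta)H,\qquad H'\preceq\Big(1+\frac1\zeta\Big)\frac\tau\sigma\,Q.
\end{align*}
\end{lemma}

\begin{proof}
Put $H'_{ii}=\min\{(1+\zeta)H_{ii},(1+1/\zeta)\tau D_{ii}\}$.
The two upper bounds are immediate.
Given $x$, write $x=x'+x''$, where $x'$ is supported on the coordinates at which the first term attains the minimum and $x''$ on the others.
Then
\begin{align*}
\|x\|_Q^2\le(1+\zeta)\|x'\|_Q^2+\Big(1+\frac1\zeta\Big)\|x''\|_Q^2\le(1+\zeta)\|x'\|_H^2+\Big(1+\frac1\zeta\Big)\tau\|x''\|_D^2=\|x\|_{H'}^2,
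\end{align*}
which proves that $Q\preceq H'$.
\end{proof}

The third is a standard small-ball estimate.

\begin{lemma}\label{lem:gaussian}
Let $y$ be a centered Gaussian vector with covariance $X\succeq O$.
For all $B\succeq O$, $\bar x\in\mathbb{R}^n$, and $\theta,s>0$,
\begin{align*}
\mathbb{P}\big(\|y-\bar x\|_B^2\le s\big)\le e^{\theta s/2}\det\big(I+\theta X^{1/2}BX^{1/2}\big)^{-1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector independent of $y$.
Using the Gaussian characteristic function twice, we obtain
\begin{align*}
\mathbb{E}\,e^{-\theta\|y-\bar x\|_B^2/2}=\mathbb{E}\,e^{\mathrm{i}\sqrt\theta\,\xi^\top B^{1/2}(y-\bar x)}\le\mathbb{E}\,e^{-\theta\,\xi^\top B^{1/2}XB^{1/2}\xi/2}=\det\big(I+\theta B^{1/2}XB^{1/2}\big)^{-1/2}.
\end{align*}
The matrices $B^{1/2}XB^{1/2}$ and $X^{1/2}BX^{1/2}$ have the same eigenvalues.
The claim now follows from Markov's inequality.
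\end{proof}

\end{document}
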